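\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark~}}%
  {\hfill$\blacksquare$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}

\title{Strong converse for the quantum capacity of finite-dimensional
channels via the three-lines theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the ``pretty strong'' converse of Morgan and Winter
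for the quantum capacity $Q$ of a finite-dimensional degradable channel. The
bound we get is stronger than theirs: for every fixed error $\epsilon<1$, and
not only for $\epsilon<\frac{1}{\sqrt2}$, at most $nQ+O(\sqrt n)$ qubits can be
sent in $n$ unassisted uses of the channel. The proof is a single application
of Hadamard's three-lines theorem to an explicit scalar function.

Degradability enters only through the additivity of the coherent information.
Hence the argument also recovers the recently established exponential strong
converse for all finite-dimensional memoryless channels. It gives an analogous
bound for the private capacity, whenever the error $\epsilon$ and the privacy
$\delta$ satisfy $\epsilon^2+\delta^2<1$.
\end{abstract}

\section{Introduction}
Shannon's theory~\cite{Shannon} assigns to a noisy memoryless channel a
capacity, the highest rate at which long block codes can have vanishing error.
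This leaves open whether one can go faster by tolerating a fixed error. A
\emph{strong converse} says that one cannot: above the capacity the error tends
to $1$. This is true for classical channels~\cite{Wolfowitz}, and for classical
messages encoded into product inputs of a quantum channel~\cite{ON,Winter}.

For the transmission of quantum information the question was open for a long
time. Morgan and Winter~\cite{MW} proved that for degradable channels, no error
below $\frac{1}{\sqrt2}$ allows a rate above the capacity. They called this a
``pretty strong'' converse. The full strong converse was then obtained for
generalized dephasing channels~\cite{TWW}, and in 2026 for all degradable and
anti-degradable channels by Kondra \emph{et al.}~\cite{Kondra}. Soon after,
Cheng and Tomamichel~\cite{CT} and Beigi and Tomamichel~\cite{BT} proved it for
all finite-dimensional channels. For the private capacity,
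see~\cite{Wilde,BT,CHT}.

Our contribution is a simpler proof. As in~\cite{BT}, we pull the ideal output
of a code back through the decoder and project it onto the image of the
channel's Stinespring isometry. The new step is to place this projector in an
analytic family of tensor powers. The three-lines theorem then compares the
code size directly with the coherent information of the projected vector. Its
other ingredients are the Schmidt decomposition and the inequalities of
Cauchy--Schwarz and Jensen. The converse bound needs no smooth or R\'enyi
entropies, de Finetti reduction, polynomial approximation, entropy continuity
bound or coding theorem.

Section~\ref{sec:Q} fixes the definitions. Section~\ref{sec:converses} states
the theorem of Morgan and Winter and describes the existing converse proofs,
and Section~\ref{sec:deg} recalls the additivity of degradable channels. The
main result (Theorem~\ref{thm:Q}) is stated and proved in
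Section~\ref{sec:main}, with one short estimate left to the appendix. Private
codes are treated in Section~\ref{sec:P} (Theorem~\ref{thm:P}).
Section~\ref{sec:conclusion} concludes, and gives the sources of the ideas we
have borrowed.

\section{Quantum channel capacity}
\label{sec:Q}
All Hilbert spaces are finite dimensional, and $|A|$ is the dimension of $A$.
We use natural logarithms unless we say otherwise, so that
$S(\rho)=-\tr\rho\ln\rho$; as usual $S(A|B)=S(AB)-S(B)$. Complex powers and
logarithms of an operator $\rho\geq0$ are taken on its support, and are zero on
its kernel. A \emph{contraction} is a linear map of operator norm at most $1$.
Identity factors are usually omitted.

For a vector $\ket{v}\in G\ox H$, normalized or not, we write
$v_H=\tr_G\proj{v}$. By the Schmidt decomposition, $v_G$ and $v_H$ have the
same non-zero eigenvalues. Also, for any contraction $J:G\to G'$,
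\begin{equation}
  \label{eq:contraction}
  \ket{w}=J\ket{v}\quad\Longrightarrow\quad w_H\leq v_H,
\end{equation}
because $v_H-w_H$ is the marginal of the vector
$\sqrt{\one-J^\dagger J}\ket{v}$.

A channel $\cN$ from $A$ to $B$ and its complementary channel $\cN^c$ are given
by an isometry $U:A\to B\ox E$,
\[
  \cN(\rho)=\tr_E U\rho U^\dagger,\qquad \cN^c(\rho)=\tr_B U\rho U^\dagger,
\]
where one can take $|E|\leq|A||B|$. We denote by $\Pi=UU^\dagger$ the projector
onto the image of $U$.

Following~\cite{MW}, errors are measured by the purified distance
$\sqrt{1-F^2}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Let
$\ket{\Phi}$ be maximally entangled between two systems $R$ and $C$ of
dimension $K$. An \emph{entanglement-generating code} for $\cN^{\ox n}$, of
size $K$ and error at most $\epsilon$, is a state $\phi$ on $RA^n$ together
with a channel $\cD$ from $B^n$ to $C$, such that
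\begin{equation}
  \label{eq:code}
  \bra{\Phi}\,(\mathrm{id}\ox\cD\circ\cN^{\ox n})(\phi)\,\ket{\Phi}
  \geq 1-\epsilon^2.
\end{equation}
The left hand side is linear in $\phi$, so $\phi$ can be taken to be pure. Let
$N_E(n,\epsilon)$ be the largest size of such a code. Let $N(n,\epsilon)$ be
the largest dimension of a system that can be encoded, sent and decoded with
error at most $\epsilon$ on every input, including inputs entangled with a
reference. Sending half of $\Phi$ shows $N(n,\epsilon)\leq N_E(n,\epsilon)$.

The quantum capacity is
$Q(\cN)=\inf_{\epsilon>0}\liminf_{n}\frac1n\ln N(n,\epsilon)$. It is expressed
through the coherent information,
\[
  I_c(\rho,\cN)=S(\cN(\rho))-S(\cN^c(\rho)),\qquad
  Q^{(1)}(\cN)=\max_\rho I_c(\rho,\cN),
\]
by the Lloyd--Shor--Devetak theorem~\cite{Lloyd,Shor,Devetak}:
\begin{equation}
  \label{eq:LSD}
  Q(\cN)=\sup_n \tfrac1n Q^{(1)}(\cN^{\ox n}).
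\end{equation}
We use Eq.~(\ref{eq:LSD}) only to restate our bound in terms of $Q$.

\section{Pretty strong and strong converse}
\label{sec:converses}
The main theorem of Morgan and Winter~\cite[Thm.~2]{MW} reads as follows, with
$Q^{(1)}$ measured in bits. For every degradable channel $\cN$ (see
Section~\ref{sec:deg}) there is a constant $\mu$ such that, for all $n$ and all
$\epsilon<\frac1{\sqrt2}$,
\begin{equation}
  \label{eq:MW}
  \log_2 N_E(n,\epsilon)\leq nQ^{(1)}(\cN)
    +\mu\sqrt{n\ln\frac{64n^{|A|^2}}{\lambda^2}}
    +3|A|^2\log_2 n+5+5\log_2\frac1\lambda,
\end{equation}
where $\lambda=\frac14\bigl(\frac1{\sqrt2}-\epsilon\bigr)$. Their proof uses a
symmetrized dilation of the degrading map, chain rules and comparison
inequalities for smooth entropies, a de Finetti reduction, and the asymptotic
equipartition property.

The three recent strong converses go as follows. Kondra \emph{et
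al.}~\cite{Kondra} treat anti-degradable channels by means of a low-degree
polynomial approximation of the NOR function. They then apply the reduction
of~\cite[Thm.~19]{MW}, which rests on the tools just listed. Beigi and
Tomamichel~\cite{BT} use such polynomials to approximate $\Pi^{\ox n}$. This
bounds a smooth min-entropy, from which a one-shot coding theorem produces a
good code, to which they apply the weak converse. Cheng and
Tomamichel~\cite{CT} prove that the regularized R\'enyi coherent information is
continuous at order one. They write it as an integral over tilted states, and
move these states back into the image of $U^{\ox n}$ one site at a time, using
the continuity of the conditional entropy.

None of these results is used below.

\section{Degradable channels}
\label{sec:deg}
The channel $\cN$ is \emph{degradable} if $\cN^c=\mathcal{M}\circ\cN$ for some
channel $\mathcal{M}$. For the quantum capacity we need one standard
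consequence, whose proof we recall.

\begin{lemma}[Devetak and Shor~\cite{DS}]
\label{lemma:DS}
If $\cN$ is degradable, then $Q^{(1)}(\cN^{\ox n})\leq nQ^{(1)}(\cN)$.
\end{lemma}
\begin{IEEEproof}
Let $V:B\to G\ox E'$ be an isometric dilation of $\mathcal{M}$, with output
$E'$. Then $I_c(\rho,\cN)=S(G|E')$ in the state $V\cN(\rho)V^\dagger$. For a
state $\rho$ on $A^n$ with marginals $\rho_i$, the chain rule and strong
subadditivity~\cite{LR} therefore give
\[
  I_c(\rho,\cN^{\ox n})=S(G^n|{E'}^n)\leq\sum_i S(G_i|E_i')
  =\sum_i I_c(\rho_i,\cN),
\]
and each term is at most $Q^{(1)}(\cN)$.
\end{IEEEproof}

\section{Strong converse}
\label{sec:main}
\begin{theorem}
\label{thm:Q}
Let $\cN$ be a finite-dimensional channel with environment $E$. Let
$0\leq\epsilon<1$ and $L=\ln\frac{1}{1-\epsilon^2}$. Then, for every $n\geq1$,
\[
  \ln N(n,\epsilon)\leq\ln N_E(n,\epsilon)
  \leq Q^{(1)}(\cN^{\ox n})+4|E|\sqrt{nL}+L.
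\]
If $\cN$ is degradable, $Q^{(1)}(\cN^{\ox n})$ can be replaced by
$nQ^{(1)}(\cN)$.
\end{theorem}

This contains Eq.~(\ref{eq:MW}). Indeed, for $\epsilon<\frac1{\sqrt2}$ we have
$L<\ln2$, so for a degradable channel we get, in bits,
\[
  \log_2 N_E(n,\epsilon)\leq nQ^{(1)}(\cN)+5|E|\sqrt n+1.
\]
Since $64/\lambda^2\geq2048$ and $2\sqrt{\ln2048}>5$, Eq.~(\ref{eq:MW}) follows
for all $n$, with $\mu=2|E|$.

By Eq.~(\ref{eq:LSD}), $Q^{(1)}(\cN^{\ox n})\leq nQ(\cN)$. So a code whose rate
exceeds $Q(\cN)$ by $\gamma>0$ obeys $n\gamma\leq4|E|\sqrt{nL}+L$, that is,
\[
  \sqrt{L/n}\geq\sqrt{4|E|^2+\gamma}-2|E|
  \geq\frac{\gamma}{2\sqrt{4|E|^2+\gamma}}.
\]
We thus recover the strong converse of~\cite{Kondra,CT,BT}:

\begin{corollary}
For every finite-dimensional channel $\cN$ and every $0<\epsilon<1$, both
$\frac1n\ln N(n,\epsilon)$ and $\frac1n\ln N_E(n,\epsilon)$ converge to
$Q(\cN)$. Moreover, for $\gamma>0$, the error $\epsilon$ of any code of size at
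least $e^{n(Q(\cN)+\gamma)}$ satisfies
\[
  1-\epsilon^2\leq e^{-n\gamma^2/(16|E|^2+4\gamma)}.
\]
\end{corollary}

The proof of the theorem uses two lemmas. The first is a textbook form of the
maximum principle. The second is an instance of the Cauchy--Schwarz inequality,
which we verify in the appendix.

\begin{lemma}[Three-lines theorem {\cite[Thm.~12.8]{Rudin}}]
\label{lemma:Hadamard}
Let $f$ be bounded and continuous on the strip $0\leq\re z\leq1$, and
holomorphic in its interior. If $|f|\leq1$ on the line $\re z=0$ and
$|f|\leq m$ on the line $\re z=1$, then $|f(s)|\leq m^s$ for $0<s<1$.
\end{lemma}

\begin{lemma}
\label{lemma:CS}
Suppose that a vector $\ket{\xi}\in R\ox\bB\ox\bE$ satisfies
\begin{equation}
  \label{eq:decoupled}
  \xi_{R\bE}\leq\frac1K\,\one_R\ox\sigma
\end{equation}
for some $K>0$ and some state $\sigma$ on $\bE$. Then, for every unit vector
$\ket{\psi}\in R\ox\bB\ox\bE$ and all contractions $Y$ on $\bB$ and $Z$ on
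$\bE$,
\[
  \Bigl|\bra{\psi}\,\psi_\bB^{1/2}Y\ox\psi_\bE^{-1/2}Z\,\ket{\xi}\Bigr|
  \leq K^{-1/2}.
\]
\end{lemma}

The ideal output of a code of size $K$ satisfies Eq.~(\ref{eq:decoupled}), but
the channel need not be able to produce it. The next proposition, which is the
heart of the proof, bounds the entropy of the nearest state that the channel
can produce. It allows for arbitrary extra systems $B_0$ and $E_0$; these are
trivial until Section~\ref{sec:P}.

\begin{proposition}
\label{prop:key}
Let $\bB=B^nB_0$ and $\bE=E^nE_0$. Let $\ket{\xi}\in R\ox\bB\ox\bE$ be a vector
of norm at most $1$ which satisfies Eq.~(\ref{eq:decoupled}) and
$\|\Pi^{\ox n}\ket{\xi}\|^2\geq e^{-L}$, where $L\geq0$. Then the unit vector
$\ket{\psi}=\Pi^{\ox n}\ket{\xi}/\|\Pi^{\ox n}\ket{\xi}\|$ obeys
\[
  \ln K\leq S(\psi_\bB)-S(\psi_\bE)+4|E|\sqrt{nL}+L.
\]
\end{proposition}
\begin{IEEEproof}
Write $I=S(\psi_\bB)-S(\psi_\bE)$ and fix $0<s<1$. Define
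\begin{align*}
  T(z)&=\Pi+\frac{z-s}{z+s}(\one-\Pi)=\one-\frac{2s}{z+s}(\one-\Pi),\\
  f(z)&=\bra{\psi}\bigl(\psi_\bB^{z/2}\ox\psi_\bE^{-z/2}\bigr)\,
        T(z)^{\ox n}\ket{\xi}.
\end{align*}
The function $f$ is holomorphic for $\re z>-s$. It is bounded on the strip
$0\leq\re z\leq1$, because there $\|T(z)\|\leq1$, and the norms of the two
powers are continuous functions of $\re z$ alone. We estimate $f$ in three
places.

\emph{On the line $\re z=0$}, all operators in the definition of $f$ are
contractions, so $|f(z)|\leq1$.

\emph{On the line $\re z=1$}, we have $\bigl|\frac{2s}{z+s}\bigr|\leq2s$. In an
orthonormal basis of $E$, write
$\one-\Pi=\sum_{j,k}Y_{jk}\ox\ket{j}\!\bra{k}$. The $|E|^2$ blocks $Y_{jk}$ are
contractions on $B$. Multiplying out the tensor power gives
\[
  T(z)^{\ox n}=\sum_\ell c_\ell\,Y_\ell\ox Z_\ell,\qquad
  \sum_\ell|c_\ell|\leq\bigl(1+2s|E|^2\bigr)^n\leq e^{2ns|E|^2},
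\]
with contractions $Y_\ell$ on $\bB$ and $Z_\ell$ on $\bE$. For $z=1+it$, apply
Lemma~\ref{lemma:CS} to the contractions $\psi_\bB^{it/2}Y_\ell$ and
$\psi_\bE^{-it/2}Z_\ell$, and sum over $\ell$. This yields
\[
  |f(z)|\leq K^{-1/2}e^{2ns|E|^2}.
\]

\emph{At the point $z=s$}, we have $T(s)=\Pi$. The vector $\ket{\psi}$ lies in
the support of $\one_R\ox\psi_\bB\ox\psi_\bE$. There,
$\psi_\bB^{s/2}\ox\psi_\bE^{-s/2}=e^{sH/2}$ with the Hermitian operator
$H=\ln\psi_\bB-\ln\psi_\bE$, whose expectation is $\bra{\psi}H\ket{\psi}=-I$.
By Jensen's inequality,
\[
  f(s)=\|\Pi^{\ox n}\ket{\xi}\|\;\bra{\psi}e^{sH/2}\ket{\psi}
  \geq e^{-L/2}e^{-sI/2}.
\]

Lemma~\ref{lemma:Hadamard} now gives
$e^{-L/2}e^{-sI/2}\leq K^{-s/2}e^{2ns^2|E|^2}$, or equivalently
\[
  \ln K\leq I+4n|E|^2s+\frac{L}{s}.
\]
If $L>0$, choose $1/s=1+2|E|\sqrt{n/L}$. If $L=0$, let $s\to0$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:Q}]
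Take a code of size $K=N_E(n,\epsilon)$ with pure input $\ket{\phi}$, and put
$\ket{\varphi}=U^{\ox n}\ket{\phi}$. Let $W:B^n\to C\ox G$ be an isometric
dilation of the decoder. Eq.~(\ref{eq:code}) says that the vector
$(\bra{\Phi}\ox\one)W\ket{\varphi}\in G\ox E^n$ has norm at least $e^{-L/2}$.
Let $\ket{\chi}$ be its normalization, and set
\[
  \ket{\xi}=W^\dagger\bigl(\ket{\Phi}\ox\ket{\chi}\bigr)\in R\ox B^n\ox E^n.
\]
Since $W^\dagger$ is a contraction, $\ket{\xi}$ has norm at most $1$, and
$\xi_{RE^n}\leq\frac1K\one_R\ox\chi_{E^n}$ by Eq.~(\ref{eq:contraction}). Since
$\ket{\varphi}$ is a unit vector in the image of $\Pi^{\ox n}$,
\[
  \|\Pi^{\ox n}\ket{\xi}\|\geq|\langle\varphi|\xi\rangle|\geq e^{-L/2}.
\]
So Proposition~\ref{prop:key} applies, with $\bB=B^n$ and $\bE=E^n$. Its vector
$\ket{\psi}$ lies in the image of $\Pi^{\ox n}$, hence equals
$U^{\ox n}\ket{\phi'}$ for a unit vector $\ket{\phi'}\in R\ox A^n$. Therefore
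\[
  S(\psi_{B^n})-S(\psi_{E^n})=I_c(\phi'_{A^n},\cN^{\ox n})
  \leq Q^{(1)}(\cN^{\ox n}),
\]
which proves the bound. The degradable case follows by Lemma~\ref{lemma:DS}.
\end{IEEEproof}

\begin{remark}
Morgan and Winter explain their threshold $\frac1{\sqrt2}$ by a single erasure
channel of very large dimension and erasure probability $\frac12$. It has
$Q^{(1)}=0$, and yet it sends its entire input with error at most
$\frac1{\sqrt2}$. To pass the threshold, a proof must therefore use that
$\cN^{\ox n}$ is a product of many small channels. Here this happens in the
expansion of $T(z)^{\ox n}$. The cost of the expansion is $e^{O(ns)}$, and the
three-lines theorem reduces it to $e^{O(ns^2)}$, which stays bounded for $s$ of
order $1/\sqrt n$.
\end{remark}

\section{Strong converse for the private capacity}
\label{sec:P}
We again use the definitions of~\cite{MW}. A \emph{private code} for
$\cN^{\ox n}$ has states $\rho_1,\ldots,\rho_M$ on $A^n$ and a POVM
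$(D_x)_{x=1}^M$ on $B^n$. It has error at most $\epsilon$ and privacy at most
$\delta$ if, for some state $\sigma$ on $E^n$,
\begin{equation}
  \label{eq:private-code}
  \frac1M\sum_x\sqrt{\tr\cN^{\ox n}(\rho_x)D_x}\geq\sqrt{1-\epsilon^2},\qquad
  \frac1M\sum_xF\bigl((\cN^c)^{\ox n}(\rho_x),\sigma\bigr)\geq\sqrt{1-\delta^2}.
\end{equation}
Let $M(n,\epsilon,\delta)$ be the largest such $M$. The private information is
\[
  P^{(1)}(\cN)=\sup\,\bigl[S(X|E)-S(X|B)\bigr],
\]
where the supremum is over all states
$\sum_xp_x\proj{x}\ox U\rho_xU^\dagger$ on $XBE$. The private capacity is
$P(\cN)=\sup_n\frac1nP^{(1)}(\cN^{\ox n})$~\cite{Devetak,CWY}.

\begin{theorem}
\label{thm:P}
Let $\cN$ be a finite-dimensional channel with environment $E$, and let
$\epsilon,\delta\geq0$ satisfy $\epsilon^2+\delta^2<1$. Put
$\alpha=\arcsin\epsilon$ and $\beta=\arcsin\delta$, so that
$\alpha+\beta<\frac\pi2$, and let
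$L=-2\ln\bigl(\cos\alpha\cos(\alpha+\beta)\bigr)$. Then, for every $n\geq1$,
\[
  \ln M(n,\epsilon,\delta)\leq P^{(1)}(\cN^{\ox n})+8|E|\sqrt{nL}+2L.
\]
If $\cN$ is degradable, $P^{(1)}(\cN^{\ox n})$ can be replaced by
$nQ^{(1)}(\cN)$.
\end{theorem}

The corresponding result of Morgan and Winter~\cite[Thm.~14]{MW} assumes
$\epsilon+2\delta<\frac1{\sqrt2}$. In that range
$\sin(\alpha+\beta)\leq\epsilon+\delta<\frac1{\sqrt2}$, so $L<\ln4$ and our
remainder is at most $14|E|\sqrt n+4$ bits. This implies their bound, with
$\mu=5|E|$. Combining the theorem with the coding theorem
of~\cite{Devetak,CWY} gives:

\begin{corollary}
For every finite-dimensional channel $\cN$ and all $\epsilon,\delta>0$ with
$\epsilon^2+\delta^2<1$, the rate $\frac1n\ln M(n,\epsilon,\delta)$ converges
to $P(\cN)$.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:P}]
We apply Proposition~\ref{prop:key} twice to the same vector. Purify the
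$\rho_x$ with a sufficiently large system $A_0$ and apply $U^{\ox n}$,
obtaining $\ket{\varphi_x}\in A_0\ox B^n\ox E^n$. By Uhlmann's
theorem~\cite{Uhlmann}, $\sigma$ has purifications $\ket{\chi_x}$ in the same
space with
$\langle\varphi_x|\chi_x\rangle=F\bigl((\cN^c)^{\ox n}(\rho_x),\sigma\bigr)$.
Define
\[
  \ket{\varphi}=\frac1{\sqrt M}\sum_x\ket{x}_X\ket{x}_{X'}\ket{\varphi_x},\qquad
  \ket{\chi}=\frac1{\sqrt M}\sum_x\ket{x}_X\ket{x}_{X'}\ket{\chi_x},\qquad
  D=\sum_x\proj{x}_{X'}\ox D_x,
\]
and $\ket{\xi}=D\ket{\chi}$. As $0\leq D\leq\one$, this vector has norm at
most $1$.

By Eq.~(\ref{eq:private-code}) and the convexity of the square,
$\bra{\varphi}D\ket{\varphi}=\cos^2\alpha'$ and
$\langle\varphi|\chi\rangle=\cos\beta'$ for some $0\leq\alpha'\leq\alpha$ and
$0\leq\beta'\leq\beta$. The component of $\ket{\chi}$ orthogonal to
$\ket{\varphi}$ has norm $\sin\beta'$. That of $D\ket{\varphi}$ has norm at
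most $\cos\alpha'\sin\alpha'$, because $D^2\leq D$. Hence
\[
  \|\Pi^{\ox n}\ket{\xi}\|\geq|\bra{\varphi}D\ket{\chi}|
  \geq\cos^2\alpha'\cos\beta'-\cos\alpha'\sin\alpha'\sin\beta'
  =\cos\alpha'\cos(\alpha'+\beta')\geq e^{-L/2}.
\]
Let $\ket{\psi}$ be the normalization of $\Pi^{\ox n}\ket{\xi}$, and put
$\Delta=4|E|\sqrt{nL}+L$.

First take $R=X$, $\bB=B^nX'A_0$ and $\bE=E^n$. Since $D$ acts on $\bB$,
Eq.~(\ref{eq:contraction}) gives
$\xi_{XE^n}\leq\chi_{XE^n}=\frac1M\one_X\ox\sigma$. Using
$S(\psi_\bB)=S(\psi_{XE^n})$, the proposition with $K=M$ yields
\begin{equation}
  \label{eq:secret}
  \ln M\leq S(X|E^n)_\psi+\Delta.
\end{equation}

Next take $R=X$, $\bB=B^n$ and $\bE=E^nX'A_0$. With the isometry
$W=\sum_x\ket{x}_{\widehat X}\ox\sqrt{D_x}$ from $B^n$ to $\widehat XB^n$, we
have $\ket{\xi}=W^\dagger\ket{\zeta}$, where
\[
  \ket{\zeta}=\frac1{\sqrt M}\sum_x
  \ket{x}_X\ket{x}_{X'}\ket{x}_{\widehat X}\sqrt{D_x}\ket{\chi_x}.
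\]
Tracing out $\widehat X$ makes $\zeta_{X\bE}$ block diagonal in $x$. So
$\xi_{X\bE}\leq\zeta_{X\bE}\leq\one_X\ox\zeta_\bE$, the first inequality by
Eq.~(\ref{eq:contraction}). As $0<\tr\zeta_\bE\leq1$, Eq.~(\ref{eq:decoupled})
holds with $K=1$ and the state $\zeta_\bE/\tr\zeta_\bE$. Using
$S(\psi_\bE)=S(\psi_{XB^n})$, the proposition yields
\begin{equation}
  \label{eq:reliable}
  0\leq-S(X|B^n)_\psi+\Delta.
\end{equation}

The vector $\ket{\psi}$ has the form
$\sum_x\sqrt{p_x}\ket{x}\ket{x}U^{\ox n}\ket{\phi'_x}$, with a probability
distribution $p$ and unit vectors $\ket{\phi_x'}\in A_0\ox A^n$. Thus
$\psi_{XB^nE^n}$ is one of the states in the definition of
$P^{(1)}(\cN^{\ox n})$. Adding Eqs.~(\ref{eq:secret}) and (\ref{eq:reliable})
proves the bound.

For degradable $\cN$ it remains to recall why
$P^{(1)}(\cN^{\ox n})\leq nQ^{(1)}(\cN)$, a result of Smith~\cite{Smith}. For
any input ensemble $\{p_x,\omega_x\}$, expanding the entropies gives
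\[
  S(X|E^n)-S(X|B^n)=I_c\Bigl(\sum_xp_x\omega_x,\cN^{\ox n}\Bigr)
                    -\sum_xp_xI_c(\omega_x,\cN^{\ox n}).
\]
The first term is at most $nQ^{(1)}(\cN)$ by Lemma~\ref{lemma:DS}. The
subtracted terms are non-negative: if $R$ purifies $\omega_x$, then
$2I_c(\omega_x,\cN^{\ox n})=S(R|E^n)-S(R|B^n)\geq0$, by data processing under
the degrading map.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
One interpolation inequality, Proposition~\ref{prop:key}, gives both pretty
strong converses of~\cite{MW} for finite-dimensional degradable channels. It
extends them to all $\epsilon<1$ for quantum codes and to
$\epsilon^2+\delta^2<1$ for private codes, and it lowers the remainder from
$O(\sqrt{n\log n})$ to $O(\sqrt n)$. In particular, the strong converse for
degradable channels is reached without the reduction to symmetric channels.

We have not tried to optimize the factor $4|E|$. The argument does not identify
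the true second-order term, nor the exact strong converse exponents, for which
we refer to~\cite{CT,CHT}. It also says nothing about codes assisted by two-way
classical communication.

\medskip
\noindent\textbf{Note on related work.}
The closest earlier proof is that of Beigi and Tomamichel~\cite{BT}. Theirs is
the plan of projecting the pulled-back target onto the image of $U^{\ox n}$,
and of trading $\Pi^{\ox n}$ for an operator with a cheap expansion into
products across $B^n:E^n$. Our block expansion of $\one-\Pi$ is the one in
their Lemma~2. Eq.~(\ref{eq:contraction}), and the passage between
complementary marginals in the appendix, occur in their Lemma~1 and its proof.

Expectations of products of opposite powers of states on $B$ and $E$ appear in
the variational formula for the conditional R\'enyi entropy~\cite{MDSFT}, and
they are central to~\cite{CT}. Complex interpolation was applied to such
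entropies by Beigi~\cite{Beigi} and Dupuis~\cite{Dupuis}. Splitting a private
converse into a secrecy bound and a reliability bound follows Renes and
Renner~\cite{RR}, as do~\cite{MW,BT}.

What we believe to be new is the use of the family $T(z)^{\ox n}$, with the
same complex variable running through the powers of the marginals. This one
step replaces the polynomial approximation, the smoothing, the one-shot coding
theorem and the weak converse in the proof of~\cite{BT}.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lemma:CS}]
Put $\ket{u}=\psi_\bE^{-1/2}\ket{\psi}$ and $\ket{v}=\sigma^{-1/2}\ket{\xi}$.
Then $u_\bE\leq\one$. By Eq.~(\ref{eq:decoupled}), $v_{R\bE}\leq\frac1K\one$,
and so $v_\bB\leq\frac1K\one$, as these two marginals have the same non-zero
eigenvalues. Eq.~(\ref{eq:decoupled}) also shows that $\xi_\bE$ is supported
within the support of $\sigma$, whence $\ket{\xi}=\sigma^{1/2}\ket{v}$.
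Operators on $\bB$ commute with operators on $\bE$, so the Cauchy--Schwarz
inequality gives
\begin{align*}
  \Bigl|\bra{\psi}\,\psi_\bB^{1/2}Y\ox\psi_\bE^{-1/2}Z\,\ket{\xi}\Bigr|^2
  &=\Bigl|\bra{u}\bigl(Z\sigma^{1/2}\bigr)
          \bigl(\psi_\bB^{1/2}Y\bigr)\ket{v}\Bigr|^2\\
  &\leq\tr\bigl(u_\bE\,Z\sigma Z^\dagger\bigr)\,
       \tr\bigl(v_\bB\,Y^\dagger\psi_\bB Y\bigr)\\
  &\leq\frac1K\tr\bigl(Z\sigma Z^\dagger\bigr)\,
       \tr\bigl(Y^\dagger\psi_\bB Y\bigr).
\end{align*}
Both traces in the last line are at most $1$, because $\sigma$ and $\psi_\bB$
are states and $Y$ and $Z$ are contractions.
\end{IEEEproof}

\end{document}
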